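# The Exact Leading Regret of Concave Utility Reinforcement Learning with Zero Constraint Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in an unknown ergodic MDP, where a concave utility and a convex constraint are evaluated on the averages realized along one trajectory of length $T$. Agarwal, Bai and Aggarwal (2022) obtained zero constraint violations with regret $\tilde O(\delta^{-1}T_MS\sqrt{A/T})$. We give an algorithm that, for a known horizon, keeps this guarantee and, on every fixed instance, meets a pathwise lower bound up to $o(1/\sqrt T)$. Its expected regret is at most $(7+o(1))\delta^{-1}\sqrt{T_M/T}$, with no factor of $S$, $A$ or $\log T$. When either the optimal occupancy measure or the Lagrange multiplier is unique, we identify the exact leading constant as a Gaussian width. No controller can improve this constant, even with knowledge of the transitions. No smoothness or strong concavity is assumed.

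## 1 Introduction

Many controllers are judged by non-linear functions of long-run averages. A base station may be scored on a fairness index of its users' throughputs, while a contract limits the average delay of some users over a billing period. Both quantities are computed on the one trajectory that actually occurred.

Agarwal et al. (2022) formalized this as concave utility reinforcement learning (CURL) with convex constraints. Their UC-CURL algorithm plans optimistically under a tightened constraint. Their Theorem 5.6 gives, with high probability, zero violations and a regret with leading term
$$O\left(\frac{T_MS}{\delta}\sqrt{\frac{A\log (AT)}{T}}\right).\tag{1}$$
Here $S$ and $A$ count states and actions, $T_M$ is the worst expected hitting time, and $\delta$ is the normalized Slater gap.

Bounds that are uniform over MDPs must grow with $SA$ (Jaksch et al., 2010). However, the hard MDPs change with $T$, so they do not tell us how much must be lost on a given system. Three effects contribute to (1): estimating the model, tightening the constraint, and the randomness of the transitions. We show that only the third has to be paid at order $1/\sqrt T$.

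The obstacle is that actions cannot be taken back. An agent that reacts early to a fluctuation may spend $\Theta(\sqrt T)$ steps on a correction that later proves unnecessary. Our algorithm, DR-CURL (deferred re-solving), repeatedly plans the rest of the trajectory. It defers the actions that have small weight in the plan, unless they are needed for learning.

Our contributions are as follows. First, we bound the regret of every feasible trajectory from below by an explicit function of its transition noise, and show that DR-CURL attains this bound up to $o(1/\sqrt T)$ on every instance. Second, this replaces $T_MS\sqrt{A\log (AT)}$ in (1) by $\sqrt{T_M}$ in the asymptotic expected regret, which is the best possible order. Third, we find the exact optimal constant unless the primal and dual solutions are both non-unique. Finally, the same algorithm satisfies (1) at finite $T$, up to logarithms.

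There are two limitations. The $o(1/\sqrt T)$ remainder depends on the instance, and we give no rate for it. Also, unlike UC-CURL, our algorithm uses $T$. Section 6 shows that this is necessary for the optimal constant.

## 2 Related Works

**Constrained RL:** For linear rewards and costs, Chen et al. (2022) obtain $\tilde O(1/\sqrt T)$ average regret with bounded cumulative violation in ergodic MDPs. Yu et al. (2026) obtain this regret rate efficiently in weakly communicating MDPs, with violations of the same order. Jiang and Ye (2024) derive instance-dependent sample complexity bounds by identifying an optimal basis and re-solving. These works do not determine the leading constant of the realized regret.

**Concave Utility RL:** Cheung (2019) gives worst-case bounds for concave functions of average outcomes in communicating MDPs. Berthet and Perchet (2017) obtain fast rates in bandits for smooth objectives under gap or strong convexity conditions. We are not aware of an earlier exact regret constant for constrained CURL.

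| Algorithm | Setup | Regret | Violation | Non-linear |
|---|---|---|---|---|
| Chen et al. (2022) | ergodic | $\tilde O(1/\sqrt T)$ | $\tilde O(1/T)$ | No |
| Yu et al. (2026) | weakly communicating | $\tilde O(1/\sqrt T)$ | $\tilde O(1/\sqrt T)$ | No |
| UC-CURL | ergodic | $\tilde O(\delta^{-1}T_MS\sqrt{A/T})$ | $0$ | Yes |
| DR-CURL (this work) | ergodic | as UC-CURL, and at most $(7+o(1))\delta^{-1}\sqrt{T_M/T}$ in expectation on each instance | $0$ | Yes |

*Table 1: Average regret and violation. The first two rows hide polynomial factors in the problem parameters.*

**Re-solving:** Our method builds on work in revenue management with known demand distributions. Reiman and Wang (2008) re-solve late in the horizon to obtain an $o(\sqrt T)$ loss. Bumpensanti and Wang (2020) round small probabilities to zero to handle degeneracy. Vera and Banerjee (2021) follow the heaviest action of a plan and compare it, step by step, with a hindsight optimum. We borrow these ideas and extend them to unknown controlled dynamics and arbitrary Lipschitz concave objectives.

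Our confidence radii contain no logarithm, in the spirit of MOSS (Audibert and Bubeck, 2009). They are inflated polynomially at small sample sizes, as in Simchi-Levi et al. (2022). The form of our limit law is familiar from stochastic programming (Shapiro, 1991).

## 3 Problem Formulation

The MDP has $S\ge2$ states, $A$ actions and an unknown kernel $P$. Let $\mathcal Z$ be the set of state-action pairs and $\Delta$ the simplex over $\mathcal Z$. The reward $r$ and the costs $c_1,\dots,c_d$ map $\mathcal Z$ to $[0,1]$. At time $t$ the agent plays $z_t=(s_t,a_t)$, and $N_t(z)$ counts the plays of $z$ in the first $t$ steps.

We write $\|\cdot\|$ for the $\ell_1$ norm, $|x|$ for the sum of the entries of a vector $x$, and $x(s)=\sum_ax(s,a)$. Vector inequalities are coordinatewise. For a kernel $Q$, define
$$B_Qx=\sum_{s,a}x(s,a)\big(Q(\cdot|s,a)-\mathbf e_s\big),\qquad \Omega(Q)=\{y\in\Delta:B_Qy=0\}.$$
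The map $B_Q$ takes values in $\mathbb R^S_0$, the vectors with zero sum. We put $B=B_P$ and $\Omega=\Omega(P)$.

**Assumption 3.1.** The largest expected time $T_M$ to reach one state from another, over all stationary policies, is finite. The agent knows a number $H\ge T_M$.

Each stationary policy $\pi$ then has a unique occupancy measure $\rho^\pi$, and these measures make up $\Omega$. Mean return times are at most $H+1$, so $\rho^\pi(s)\ge1/(H+1)$. UC-CURL also needs $T_M$, to set its tightening.

**Assumption 3.2.** The agent knows $r$, the $c_i$, a concave $f$ and a convex $g$. Both $f$ and $g$ are $L$-Lipschitz in $\ell_1$.

We normalize by setting
$$F(y)=\frac{f(\langle r,y\rangle)}L,\qquad G(y)=\max\left\{-1,\frac{g(\langle c_1,y\rangle,\dots,\langle c_d,y\rangle)}{Ld}\right\}.$$
Both functions are 1-Lipschitz on $\Delta$.

**Assumption 3.3.** The Slater gap $\delta=-\min_\Omega G$ is positive.

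Thus $\delta=\min\{1,\delta_0/(Ld)\}$, where $\delta_0$ is the gap for $g$. Let $v^*=\max\{F(y):y\in\Omega,\ G(y)\le0\}$. The regret and the violation are
$$R(T)=v^*-F(N_T/T),\qquad C(T)=G(N_T/T)_+ .$$
These are the quantities of Agarwal et al. (2022), divided by $L$ and $Ld$ respectively, and (1) is their bound for $L=1$.

The notation $O(\cdot)$ hides absolute constants. The notations $O_{\mathcal M}(\cdot)$ and $o(\cdot)$ refer to a fixed instance and a fixed $H$.

## 4 Algorithm

### 4.1 Deferred re-solving

The basic routine maximizes a concave function $\Phi$ of its own empirical frequencies over $n$ steps. Each call starts with fresh counts. Put
$$n_0=\frac n{SA},\qquad \chi(k)=\max\{1,(n_0/k)^{1/6}\},\qquad w(k)=\min\{2,\ 2\chi(k)\sqrt{S/k}\}.$$

An epoch ends when the count of the pair just played reaches a power of two, when the number of remaining steps is a power of two, or when time runs out. Epoch $e$ starts after $t_e$ steps, has $n_e=n-t_e$ steps remaining, and lasts $m_e$ steps. There are $E=O(SA\log 2n)$ epochs. The last has length one, and all others satisfy $m_e\le n_e/2$.

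**Algorithm 1: Defer$(\Phi,n)$.** At the start of epoch $e$:

1. Let $k_e(z)$ be the largest power of two not exceeding $\max\{1,N_{t_e}(z)\}$. Let $\hat P_e(\cdot|z)$ be the empirical law of the first $k_e(z)$ transitions from $z$, or any law if there are none. Put $w_e(z)=w(k_e(z))$.
2. Let $\mathcal Y_e$ be the union of $\Omega(Q)$ over kernels with $\|Q(\cdot|z)-\hat P_e(\cdot|z)\|\le w_e(z)$ for all $z$. Choose
$$y_e\in\arg\max_{y\in\mathcal Y_e}\Phi\left(\frac{N_{t_e}+n_ey}{n}\right),$$
and a policy $\pi_e$ with $y_e(s,a)=y_e(s)\pi_e(a|s)$.
3. Call $(s,a)$ *deferred* if
$$\pi_e(a|s)\le\frac1{8HA}\min\left\{1,\big(k_e(s,a)/n_0\big)^{2/3}\right\},\tag{2}$$
and *active* otherwise. Throughout the epoch, play $\pi'_e$, which is $\pi_e$ conditioned on the active actions.

Step 2 is a convex program in the variables $y(z)Q(s'|z)$ (Rosenberg and Mansour, 2019). The routine is unchanged if $\Phi$ is multiplied by a positive constant.

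### 4.2 Enforcing the constraint

Let $\ell=\log(2SAT)$ and $K=K_0\ell^2HS\sqrt A$, where $K_0$ is the absolute constant of Lemma 5.2. Write $\Phi_\lambda=F-\lambda G_+$. For a count vector $N$, put $\tilde G(N)=|N|\,G(N/|N|)$, and define $\tilde F$ in the same way. Then $\tilde G$ is subadditive and $\tilde F$ is superadditive.

**Algorithm 2: DR-CURL.**

1. *Calibration.* Run Defer$(-G,n)$ for $n=1,2,4,\dots$, until the counts $N$ of a run satisfy $\gamma:=-G(N/n)\ge4K/\sqrt n$. Let $\hat\delta$ be the largest number $2^{-i}$, $i\in\mathbb N$, not exceeding $3\gamma/4$. Put $\lambda=4/\hat\delta$ and $T_r=\lceil50K\sqrt T/\hat\delta\rceil$.
2. *Main run.* Run Defer$(\Phi_\lambda,n)$, with $n$ chosen so that the run ends at time $T-T_r$.
3. *Repair.* Let $\Gamma=\tilde G(N_{T-T_r})_+$. Run Defer$(-G,j)$ with $j=\lceil2(\Gamma+21K\sqrt{T_r})/\hat\delta\rceil$.
4. *Completion.* Run Defer$(\Phi_\lambda,T_r-j)$.

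Runs of nonpositive length are skipped, and play stops at time $T$. The safety margin $21K\sqrt{T_r}$ grows only as $T^{1/4}$, up to logarithms.

## 5 Regret Analysis

We first identify the unavoidable part of the regret. Under any policy,
$$BN_T=\sum_{t=1}^T\big(P(\cdot|z_t)-\mathbf e_{s_{t+1}}\big)+\mathbf e_{s_{T+1}}-\mathbf e_{s_1}.\tag{3}$$
So $BN_T$ is the accumulated transition noise, a martingale up to a bounded term. Its price is set by the Lagrange multipliers of the flow equations:
$$\mathcal H=\{h\in\mathbb R^S_0:\ F(y)+\langle h,By\rangle\le v^*\text{ for all }y\in\Delta\text{ with }G(y)\le0\},$$
$$\psi(b)=\max_{h\in\mathcal H}\langle h,b\rangle .$$

For a concave Lipschitz $\Phi$ on $\Delta$, define similarly
$$v_\Phi(b)=\max\{\Phi(y):y\in\Delta,\ By=b\},$$
$$\mathcal H_\Phi=\{h\in\mathbb R^S_0:\Phi(y)+\langle h,By\rangle\le v_\Phi(0)\text{ for all }y\in\Delta\},$$
and $\psi_\Phi(b)=\max_{h\in\mathcal H_\Phi}\langle h,b\rangle$.

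**Lemma 5.1.** *The set $\mathcal H_\Phi$ is nonempty and compact, and*
$$v_\Phi(b)=v_\Phi(0)-\psi_\Phi(b)-o(\|b\|)\quad\text{as }b\to0.\tag{4}$$
*For $\lambda\ge3/\delta$ we have $v_{\Phi_\lambda}(0)=v^*$ and $\mathcal H_{\Phi_\lambda}=\mathcal H$. In particular, every trajectory satisfies*
$$R(T)+\frac3\delta\,C(T)\ \ge\ \frac{\psi(BN_T)}T.\tag{5}$$

*Proof Sketch.* The multipliers are the negated supergradients of $v_\Phi$ at zero, and Slater's condition makes the penalty exact. The full proof is in Appendix A.

Next, we show that deferring actions is harmless in the worst case.

**Lemma 5.2.** *There is an absolute constant $K_0$ with the following property. For concave 1-Lipschitz $\Phi$ and $n\le T$, with probability at least $1-T^{-5}$, Defer$(\Phi,n)$ satisfies*
$$n\Phi(N_n/n)\ge nv_\Phi(0)-K\sqrt n,\qquad \min_{\rho\in\Omega}\|N_n-n\rho\|\le K\sqrt n .$$

*Proof Sketch.* What is played in an epoch can still be completed to the plan. By concavity, the epoch costs only a fraction $O(m_e/n_e)$ of the plan's error. The full proof is in Appendices B and C.

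The following lemma is the main step.

**Lemma 5.3.** *For every fixed $P$ and concave Lipschitz $\Phi$, and every initial state, Defer$(\Phi,n)$ satisfies*
$$W_n:=nv_\Phi(0)-n\Phi(N_n/n)-\psi_\Phi(BN_n)\ge0,\qquad \mathbb EW_n=o(\sqrt n).$$

*Proof Sketch.* Shortly before the end, the large counts lie strictly below those of an exact optimum. The small counts are covered by a small multiple of near-optimal plans. Hence the best response to the observed noise is still available. The full proof is in Appendix D.

For an optimal occupancy measure $\rho^*$, define
$$\Sigma=\sum_z\rho^*(z)\Big(\operatorname{diag}P(\cdot|z)-P(\cdot|z)P(\cdot|z)^{\top}\Big),\qquad \Xi\sim\mathcal N(0,\Sigma),$$
$$\kappa=\mathbb E\max_{h\in\mathcal H}\langle h,\Xi\rangle .$$
If $\mathcal H$ is a single point, then $\kappa=0$ for every choice of $\rho^*$.

**Theorem 5.4.** *Under Assumptions 3.1–3.3, DR-CURL has the following properties.*

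*(a) There is an absolute constant $K_1$ such that, if $T\ge K_1K^2/\delta^2$, then with probability at least $1-T^{-3}$,*
$$C(T)=0,\qquad R(T)=O\left(\frac{HS\ell^2}\delta\sqrt{\frac AT}\right).$$

*(b) On every instance, the lower bound (5) is attained:*
$$\mathbb E\left|R(T)-\frac{\psi(BN_T)}T\right|=o\left(\frac1{\sqrt T}\right).$$

*(c) On every instance,*
$$\limsup_{T\to\infty}\sqrt T\,\mathbb E[R(T)_+]\le\frac{7\sqrt{T_M}}\delta .$$

*(d) Suppose that $\rho^*$ is unique or that $\mathcal H$ is a single point. Then $\sqrt T\,\mathbb ER(T)\to\kappa$. Conversely, every sequence of policies with $\mathbb EC(T)=o(1/\sqrt T)$, even one designed with knowledge of $P$ and $T$, has $\liminf\sqrt T\,\mathbb ER(T)\ge\kappa$. If $\rho^*$ is unique, then under DR-CURL $\sqrt TR(T)$ also converges in distribution to $\psi(\Xi)$.*

The proof is in Appendix E. For $H=T_M$, the condition in (a) is implied, up to logarithms, by Assumption 3.7 of Agarwal et al. (2022). The limits in (c) and (d) do not depend on how loose $H$ is. Only (c) uses the particular form of $F$ and $G$. The other parts hold for any 1-Lipschitz concave $F$ and convex $G\ge-1$ on $\Delta$.

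If $\rho^*$ and the multiplier are both non-unique, parts (a)–(c) still hold. Different optima may then generate different noise, and we do not claim that the algorithm chooses best among them.

## 6 A Worked Example

Take states $\{0,1\}$ that switch with probability $p\le1/2$ under either action, so that $T_M=1/p$. The actions are *work* and *idle*. For $\delta\le1/2$, let
$$r=\mathbf 1\{\text{work}\},\quad c_1=\tfrac12\mathbf 1\{s=1\}+\delta\,\mathbf 1\{\text{work}\},\quad f(x)=x,\quad g(x)=x-\tfrac14-\delta .$$
The Slater gap is $\delta$, and always working is the unique optimum.

**Proposition 6.1.** *On this instance $\kappa=\delta^{-1}\sqrt{(T_M-1)/(32\pi)}$. Every horizon-free policy with $\Pr(C(t)>0)\le t^{-5/4}$ for all large $t$ has $\liminf\sqrt T\,\mathbb ER(T)\ge2\kappa$.*

*Proof.* If $By=b$, then $y(1)-\frac12=-b(1)/(2p)$. Feasibility holds exactly when the idle mass is at least $(y(1)-\frac12)/(2\delta)$. Hence $\psi(b)=(-b(1))_+/(4p\delta)$. Since $\Xi(1)$ has variance $p(1-p)$, the formula for $\kappa$ follows.

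Let $X_t=N_t(1)-t/2$. The number of idle steps is $tR(t)$, and it never decreases. With probability tending to one, $C(t)=0$ for all $t\ge\sqrt T$. On that event,
$$TR(T)\ge\max_{\sqrt T\le t\le T}\frac{X_t}{2\delta}.$$
By the functional central limit theorem for finite Markov chains, $X_{\lfloor uT\rfloor}/\sqrt T$ converges to a Brownian motion with variance $(T_M-1)/4$ at $u=1$. The expected maximum of this motion on $[0,1]$ is twice the expected positive part of its endpoint. Since $R(T)\ge0$, Fatou's lemma completes the proof. ∎

So the order $\sqrt{T_M}/\delta$ in Theorem 5.4(c) is tight. Moreover, no algorithm with the horizon-free violation guarantee of UC-CURL can attain $\kappa$.

## 7 Conclusion

On a fixed ergodic instance, neither learning the model nor enforcing the constraint adds to the $1/\sqrt T$ term of the regret. That term is the transition noise, priced by the least favourable Lagrange multiplier. Two questions remain: the optimal constant when the primal and dual solutions are both non-unique, and the optimal constant without knowledge of the horizon.

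## Appendix A: Proof of Lemma 5.1

Write $Ph(z)=\sum_{s'}P(s'|z)h(s')$. If $\langle h,By\rangle\le0$ for all $y\in\Delta$, then $Ph(s,a)\le h(s)$ everywhere, and irreducibility forces $h$ to be constant. Hence $0$ is interior to $B\Delta$ in $\mathbb R^S_0$.

The concave function $v_\Phi$ is therefore finite and Lipschitz near $0$. By definition, $\mathcal H_\Phi=-\partial v_\Phi(0)$. At an interior point, the superdifferential is nonempty and compact, and the directional derivative is the minimum over it (Rockafellar, 1970, Theorem 23.4). The Lipschitz property makes the expansion uniform in the direction. This proves (4).

Take $\rho^\circ\in\Omega$ with $G(\rho^\circ)=-\delta$. For small $b$, mixing $\rho^\circ$ with weight $O_{\mathcal M}(\|b\|)$ of a suitable point of $\Delta$ gives $y^\circ\in\Delta$ with $By^\circ=b$ and $G(y^\circ)\le-2\delta/3$.

Now let $y\in\Delta$ satisfy $By=b$ and $G(y)=\gamma>0$. Mix it with weight $\gamma/(\gamma+2\delta/3)$ of $y^\circ$. The result $y'$ has
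$$By'=b,\qquad G(y')\le0,\qquad F(y')\ge F(y)-3\gamma/\delta .$$
So for $\lambda\ge3/\delta$, the function $v_{\Phi_\lambda}$ agrees near $0$ with $b\mapsto\max\{F(y):y\in\Delta,\ G(y)\le0,\ By=b\}$. These two concave functions have the same value and supergradients at $0$.

Finally, take $y=N_T/T$ in the definition of $\mathcal H_{\Phi_{3/\delta}}$ to obtain (5). ∎

## Appendix B: Bounding the Noise and the Planning Error

Throughout Appendices B–D we consider one run of Defer$(\Phi,n)$ with $\Phi$ 1-Lipschitz. Put $\rho_e=\rho^{\pi_e}$ and $\rho'_e=\rho^{\pi'_e}$. A subscript $t$ on an epoch quantity refers to the epoch containing step $t$. Define
$$\bar N_t=\sum_{i\le t}\rho'_i\in t\Omega,\qquad D_t=N_t-\bar N_t .$$
Note that $BN_t=BD_t$.

### B.1 Perturbation of occupancy measures

Let $\pi$ be a policy, $u\ge0$ a function on $\mathcal Z$, and $\bar u=\langle\rho^\pi,u\rangle$. Let $h$ solve the Poisson equation
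$$\sum_a\pi(a|s)\big(u(s,a)+Ph(s,a)\big)=\bar u+h(s),\qquad\min h=0 .$$
Stopping the chain on its first visit to $s'$ gives $h(s)-h(s')\ge-T_M\bar u$. Hence
$$0\le h\le T_M\bar u.\tag{6}$$

If $x(s,a)=x(s)\pi(a|s)$, the Poisson equation gives $\langle x,u\rangle-|x|\bar u=-\langle h,Bx\rangle$. Take $u$ to be the indicator of $z$, and recall that $Bx$ has zero sum. We get
$$\big|\,x(z)-|x|\rho^\pi(z)\big|\le\tfrac H2\|Bx\|\,\rho^\pi(z).\tag{7}$$

The deferred actions have total probability at most $1/(8H)$ in each state. So $x(s,a)=\rho'_e(s)\pi_e(a|s)$ satisfies $\|Bx\|=\|B(x-\rho'_e)\|\le1/(4H)$. By (7), $\rho'_e(s)/\rho_e(s)\in[\frac78,\frac98]$. On active pairs $\pi_e\le\pi'_e\le\frac87\pi_e$. Therefore
$$\rho'_e\le\tfrac43\rho_e\ \text{ everywhere},\qquad\rho_e\le\tfrac87\rho'_e\ \text{ on active pairs}.\tag{8}$$

### B.2 Concentration of the counts

Let $u_e:\mathcal Z\to[0,1]$ be determined at the start of epoch $e$. Put $\bar u_e=\langle\rho'_e,u_e\rangle$, and let $h_e$ solve the Poisson equation for $\pi'_e$ and $u_e$. Then
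$$\xi_t=u_t(z_t)-\bar u_t+h_t(s_{t+1})-h_t(s_t)$$
has mean zero given the history $\mathcal F_t$ up to $s_t$. By (6), over any interval of steps, $\sum\xi_t$ and $\sum(u_t(z_t)-\bar u_t)$ differ by at most $H\sum_e\bar u_e$.

Suppose that $H\bar u_e\le q$ always, for a constant $q\ge1$. Then $|\xi_t|\le2q$. Also $|\xi_t|\le u_t(z_t)+(H+1)\bar u_t$, and
$$\mathbb E[u_t(z_t)\mid\mathcal F_t]\le\bar u_t/\rho'_t(s_t)\le(H+1)\bar u_t .$$
Hence
$$\mathbb E[\xi_t^2\mid\mathcal F_t]\le8qH\bar u_t.\tag{9}$$

Freedman's inequality (1975) bounds the probability that the sum exceeds $x$, while the conditional variances sum to at most $V$, by $\exp(-x^2/(2V+4qx/3))$. Take a union bound over both signs, all intervals $I$, and dyadic levels of $V$ from $q^2$ to $8q^2n$. With probability at least $1-(2SAT)^{-8}$,
$$\Big|\sum_{t\in I}(u_t(z_t)-\bar u_t)\Big|\le O\Big(\sqrt{qH\ell\textstyle\sum_{t\in I}\bar u_t}+q\ell\Big)+H\sum_e\bar u_e\quad\text{for all }I.\tag{10}$$

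Let $\mathcal G$ be the event that (10) holds for both of the following families.

1. For each $z$, the indicator of $z$, with $q=H$.
2. For each power of two $k\le n$, the function $u_e=\frac12\beta_ew_e\mathbf 1\{k_e\le k\}$, with $q=1$. Here $\beta_e$ is the largest number in $[0,1]$ for which $H\bar u_e\le1$.

Then $\Pr(\mathcal G)\ge1-T^{-5}/2$. On $\mathcal G$, the first family gives
$$\|D_{t'}-D_t\|=O\big(H\sqrt{SA\ell\,(t'-t)}\big)\quad\text{for }t\le t',\tag{11}$$
$$N_t(z)\le2\bar N_t(z)+O_{\mathcal M}(\ell),\qquad\bar N_t(z)\le2N_t(z)+O_{\mathcal M}(\ell).\tag{12}$$
For (11), sum (10) over $z$ and apply Cauchy–Schwarz. The additive terms total $O(HSA\ell)$. They are absorbed when $t'-t\ge SA\ell$, and otherwise (11) is trivial.

We also need a bound without a logarithm in its main term. Let
$$D^*(m)=\max\{\|D_n-D_t\|:\max(0,n-m)\le t\le n\}.$$
Doob's inequality, applied to the same martingales, gives
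$$\|D^*(m)\|_{L^2}=O_{\mathcal M}(\sqrt m+\log 2n).\tag{13}$$

### B.3 The planning error

View the transitions from each $z$ as an i.i.d. sequence. Let $\hat p_{z,k}$ be the empirical law of its first $k$ terms. The confidence sets miss $P$ by at most
$$\zeta=\max_{z,k}\big(\|\hat p_{z,k}-P(\cdot|z)\|-w(k)\big)_+,$$
where $k\le n$ ranges over powers of two.

The norm has mean at most $\sqrt{S/k}$. By the bounded differences inequality, the $(z,k)$ term exceeds $x$ with probability at most $\exp(-\chi(k)^2-kx^2/2)$. Integrating and summing gives
$$\mathbb E\zeta^2\le\sum_{z,k}\frac2ke^{-\chi(k)^2}=O_{\mathcal M}(1/n).\tag{14}$$
For each $k$, either $\chi(k)^2\ge8\ell$ or $k\ge n_0/(8\ell)^3$. So, with probability at least $1-T^{-5}/2$,
$$\zeta=O\big(\ell^2\sqrt{SA/n}\big).\tag{15}$$

Define the planning error $\epsilon_e=\|y_e-\rho_e\|+H\zeta$.

**Lemma B.1.** *On $\mathcal G$, every set $\mathcal J$ of epochs with total length $m$ satisfies*
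$$\sum_{e\in\mathcal J}m_e\epsilon_e=O\Big(Hm\zeta+HS\sqrt{An}\,(m/n)^{1/3}+H(H+SA)\ell\Big).$$

*Proof.* Put $x=\langle y_e,2w_e+\zeta\rangle$ and $x'=\langle\rho_e,2w_e+\zeta\rangle$. Since $y_e\in\mathcal Y_e$, we have $\|By_e\|\le x$. By (7), $x\le x'(1+Hx/2)$. If $Hx'\le1$, this gives $x\le2x'$ and then $\|y_e-\rho_e\|\le Hx'$. In all cases,
$$\|y_e-\rho_e\|\le2\min\{1,Hx'\}.$$

By (2), a deferred pair has $\pi_e(a|s)w_e(s,a)\le\sqrt{S/n_0}/(4HA)$. Using (8) for the active pairs, we get
$$\epsilon_e=O\Big(H\zeta+\sqrt{S/n_0}+\min\{1,H\langle\rho'_e,w_e\rangle\}\Big).$$
The first two terms contribute no more than claimed.

For the third, put $k=m/(SA)$ and split the pairs in two groups. Those with $k_e(z)>k$ have $w_e(z)\le2\sqrt S\,n_0^{1/6}k^{-2/3}$. They contribute at most $2HS\sqrt{An}\,(m/n)^{1/3}$.

For the other pairs, apply (10) to the second family over the whole run. This gives
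$$\sum_em_e\min\big\{1,H\langle\rho'_e,w_e\mathbf 1\{k_e\le k\}\rangle\big\}=O\Big(H\sum_tw_t(z_t)\mathbf 1\{k_t(z_t)\le k\}+H^2\ell+HE\Big).$$
A pair is played at most $2i$ times while its level $k_e(z)$ equals $i$. So the sum over $t$ is at most $SA\sum_i2i\,w(i)$, taken over powers of two $i\le k$. This is $O(S\sqrt{An}\,(m/n)^{1/3})$. ∎

## Appendix C: Proof of Lemma 5.2

Write $v=v_\Phi(0)$. Extend $x\mapsto n\Phi(x/n)$ from $n\Delta$ to all of $\mathbb R^{\mathcal Z}$ by
$$J(x)=\max_{y\in\Delta}\big(n\Phi(y)-\|x-ny\|\big).$$
This function is concave and 1-Lipschitz. Define
$$U_e=\max_{\rho\in\Omega}J(D_n+\bar N_{t_e}+n_e\rho),\qquad Y_e=\frac{\bar N_{t_e}+n_e\rho_e}n\in\Omega .$$
Thus $U_e$ is the best value still attainable at epoch $e$, given the final noise $D_n$. We have $U_1\ge nv-\|D_n\|$, and we put $U_{E+1}=J(N_n)$.

**The plan is nearly optimal.** Some kernel in the confidence set is within $\zeta$ of $P$ in every row. By (7), every $\rho\in\Omega$ is therefore within $H\zeta$ of $\mathcal Y_e$. The optimality of $y_e$ and the Lipschitz property give
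$$J(D_n+nY_e)\ge U_e-2\|D_n-D_{t_e}\|-n_e\epsilon_e.\tag{16}$$

**One epoch.** For $e<E$, let $\alpha_e=3m_e/(2n_e)\le3/4$, and let $\rho^\dagger$ attain $U_e$. By (8), the vector
$$(1-\alpha_e)n_e\rho^\dagger+\alpha_en_e\rho_e-m_e\rho'_e$$
is nonnegative, so it belongs to $n_{e+1}\Omega$. Concavity and (16) then give
$$U_{e+1}\ge(1-\alpha_e)U_e+\alpha_eJ(D_n+nY_e)\ge U_e-\frac{3m_e}{n_e}\|D_n-D_{t_e}\|-\frac32m_e\epsilon_e .$$
The last epoch loses at most $2$.

**Summing over epochs.** The epochs with $n_e\in(2^{i-1},2^i]$ have $\sum m_e/n_e\le1$. Hence, for all $e'\ge e$,
$$U_e-U_{e'}\le\mathcal L_e:=2+3\sum_{i\ge0:\,2^i<2n_e}D^*(2^i)+\frac32\sum_{e''\ge e}m_{e''}\epsilon_{e''}.\tag{17}$$
Note that $\mathcal L_e\ge3D^*(n_e)$. In particular, $J(N_n)\ge nv-2\mathcal L_1$.

If $n\ge H^2S^2A$, then (11), (15) and Lemma B.1 give $\mathcal L_1=O(\ell^2HS\sqrt{An})$ with probability at least $1-T^{-5}$. This proves the first claim. The second follows from (11), because $\bar N_n\in n\Omega$. For smaller $n$, both claims are trivial, since $2n\le K\sqrt n$ when $K_0\ge2$. ∎

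## Appendix D: Proof of Lemma 5.3

By scaling, assume that $\Phi$ is 1-Lipschitz. The routine does not use $T$, so we apply Appendix B with $T=n$. We write $o_{\mathbb P}$ for terms that are negligible in probability.

The definition of $\mathcal H_\Phi$ gives $W_n\ge0$. Suppose that epoch $e$ starts at a deterministic time. Then (13), (14) and Lemma B.1 give
$$\|\mathcal L_e\|_{L^2}=O_{\mathcal M}\big(\sqrt n\,(n_e/n)^{1/3}+\log^2n\big).\tag{18}$$
The complement of $\mathcal G$ is negligible here, because $\mathcal L_e=O_{\mathcal M}(n)$ always.

Since $W_n=O_{\mathcal M}(\mathcal L_1)$, the sequence $W_n/\sqrt n$ is bounded in $L^2$. It therefore suffices to show that it tends to zero in probability. We work on $\mathcal G$.

On $\Omega$, the function $\operatorname{gap}(y)=v-\Phi(y)$ is convex and nonnegative. By (16) and (17), $\operatorname{gap}(Y_e)\le3\mathcal L_1/n+\epsilon_e$. So every set $\mathcal J$ of epochs with total length $m$ satisfies
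$$\sum_{e\in\mathcal J}m_e\operatorname{gap}(Y_e)\le V_n\sqrt n\,(m/n)^{1/3}+O_{\mathcal M}(\log n),\tag{19}$$
where $V_n$ does not depend on $\mathcal J$ and is bounded in $L^2$.

Fix $\eta\in(0,1)$ and put $\sigma=\eta^2/32$. Let $\bar e$ be the epoch for which $n_{\bar e}$ is the power of two in $(\eta n/2,\eta n]$. It starts at a deterministic time $\tau$. Fix also a small $\theta>0$. Call a pair *heavy* if $N_\tau(z)>\theta n$, and *light* otherwise.

### D.1 Heavy pairs

Let $X_1$ maximize $\Phi$ on $\Omega$, and define $X_{e+1}=(1-\alpha_e)X_e+\alpha_eY_e$. We claim that
$$nX_e\ge(1+\sigma_e)\bar N_{t_e},\qquad\text{where }\sigma_e=\tfrac18(n_e/n)^2 .$$
This is clear for $e=1$. If it holds for $e$, then by (8),
$$nX_{e+1}\ge\big(1+(1-\alpha_e)\sigma_e\big)\bar N_{t_e}+\tfrac32m_e\rho_e\ge(1+\sigma_{e+1})\big(\bar N_{t_e}+m_e\rho'_e\big).$$
Here we used $1-\frac32x\ge(1-x)^2$ for $x=m_e/n_e\le\frac12$. The claim follows by induction, and $\sigma_{\bar e}\ge\sigma$.

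By convexity and (19),
$$\operatorname{gap}(X_{\bar e})\le\sum_{e<\bar e}\alpha_e\operatorname{gap}(Y_e)\le\frac3{\eta n}\sum_em_e\operatorname{gap}(Y_e)=o_{\mathbb P}(1).$$
By compactness, $X_{\bar e}$ is within $o_{\mathbb P}(1)$ of an exact maximizer $\rho^*$, which may be random. Together with (11), this gives $N_\tau\le n\rho^*/(1+\sigma)+o_{\mathbb P}(n)$. Since $1/(1+\sigma)<1-\sigma/2$, with probability tending to one,
$$N_\tau(z)\le(1-\sigma/2)\,n\rho^*(z)\quad\text{for all heavy }z.\tag{20}$$

### D.2 Light pairs

Let $\mathcal J$ be the set of epochs $e<\bar e$ in which some pair with $k_e(z)\le\theta n$ is active. Let $m$ be their total length.

While $z$ is active at level $k$, each step adds at least $(k/n)^{2/3}/(8HA(H+1))$ to $\bar N(z)$, by (2). During these epochs $N(z)\le2k$, so (12) gives $\bar N(z)\le4k+O_{\mathcal M}(\log n)$. There are thus $O_{\mathcal M}((k+\log n)(n/k)^{2/3})$ such steps. Summing over $z$ and over powers of two $k\le\theta n$, we obtain for large $n$
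$$m=O_{\mathcal M}(\theta^{1/3}n).\tag{21}$$

Before time $\tau$, a light pair is active only in epochs of $\mathcal J$. Also $Y_e\ge\frac\eta2\rho_e\ge\frac{3\eta}8\rho'_e$ for $e<\bar e$. By (12),
$$N_\tau(z)\le\frac6\eta\sum_{e\in\mathcal J}m_eY_e(z)+O_{\mathcal M}(\log n)\quad\text{for all light }z.\tag{22}$$

### D.3 Completing the trajectory

By (21), if $\theta$ is small enough in terms of $\eta$, then
$$\mu:=\sigma n/2-6m/\eta\ge\sigma n/4 .$$
By (3), $BN_\tau/\sqrt n$ is bounded in $L^2$, so $b=BN_\tau/\mu$ tends to zero in probability. Let $y_b$ attain $v_\Phi(b)$, and put
$$x=(1-\sigma/2)\,n\rho^*+\frac6\eta\sum_{e\in\mathcal J}m_eY_e+\mu y_b .$$
Then $|x|=n$ and $Bx=BN_\tau$. Concavity, (4), (19) and (21) give
$$J(x)\ge nv-\psi_\Phi(BN_\tau)-O_{\mathcal M}\big(\eta^{-1}\theta^{1/9}V_n\sqrt n\big)-o_{\mathbb P}(\sqrt n).$$

The vector $x-N_\tau$ has sum $n_{\bar e}$ and is annihilated by $B$. By (20) and (22), its negative part is $O_{\mathcal M}(\log n)$. Applying (7) to its positive part shows that $x-N_\tau$ is within $O_{\mathcal M}(\log n)$ of $n_{\bar e}\Omega$. Therefore
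$$U_{\bar e}\ge J(x)-\|D_n-D_\tau\|-O_{\mathcal M}(\log n).$$

By (17), $J(N_n)\ge U_{\bar e}-\mathcal L_{\bar e}$. Moreover, $\psi_\Phi(BN_n)$ and $\psi_\Phi(BN_\tau)$ differ by $O_{\mathcal M}(\|D_n-D_\tau\|)$. Combining these bounds,
$$\frac{W_n}{\sqrt n}\le O_{\mathcal M}\left(\frac{\theta^{1/9}}\eta V_n+\frac{\mathcal L_{\bar e}}{\sqrt n}\right)+o_{\mathbb P}(1).$$
By (18) and Markov's inequality, for every $\varepsilon>0$,
$$\limsup_{n\to\infty}\Pr(W_n>\varepsilon\sqrt n)=O_{\mathcal M}\left(\frac{\theta^{1/9}/\eta+\eta^{1/3}}\varepsilon\right).$$
The parameters $\theta$ and $\eta$ appear only in the analysis. Letting $\theta\to0$ and then $\eta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 5.4

### E.1 Part (a)

There are at most $\log_2T+4$ runs. The length and objective of each are fixed when it starts. So Lemma 5.2 holds for all of them with probability at least $1-T^{-3}$, and we work on this event.

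A calibration run of length $n$ has $|\gamma-\delta|\le K/\sqrt n$. Calibration therefore stops after $T_c\le100K^2/\delta^2$ steps in total. At stopping $|\gamma-\delta|\le\gamma/4$, so
$$\delta/4\le\hat\delta\le\delta,\qquad4/\delta\le\lambda\le16/\delta .$$
The calibration runs contribute at most $4K\sqrt{T_c}$ to $\tilde G$.

Let $N$ be the counts of a run of length $n$ with objective $\Phi_\lambda$. Lemmas 5.1 and 5.2 give
$$\tilde F(N)-\lambda\tilde G(N)_+\ge nv^*-\frac{17}\delta K\sqrt n,\qquad\tilde F(N)-\frac3\delta\tilde G(N)_+\le nv^*+\frac4\delta K\sqrt n .$$
It follows that
$$nv^*-\tilde F(N)\le\frac{17}\delta K\sqrt n,\qquad\tilde G(N)\le21K\sqrt n.\tag{23}$$

For $K_1$ large enough, $T_c\le T_r\le T/1000$ and $T_r\ge K^2/\delta^2$. Then $\Gamma\le22K\sqrt T$, and so $42K^2/\delta^2\le j\le T_r$. The repair run contributes at most $-\delta j+K\sqrt j\le-\delta j/2$ to $\tilde G$. By subadditivity,
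$$\tilde G(N_T)\le\Gamma-\delta j/2+21K\sqrt{T_r}\le0 .$$

Each step outside the main run costs at most $2$ in regret. Hence
$$TR(T)\le2T_c+2T_r+\frac{17}\delta K\sqrt T=O(K\sqrt T/\delta).$$

### E.2 Part (b)

Condition on a calibration for which the bounds above hold. The main run then has a fixed length $n\in[T-2T_r,T]$. Its initial state and its value of $\lambda$ lie in fixed finite sets, so Lemma 5.3 applies uniformly. Its counts $N'$ satisfy $\mathbb EW=o(\sqrt T)$, where
$$W=nv^*-\tilde F(N')+\lambda\tilde G(N')_+-\psi(BN').$$

Applying (5) to this run gives $\tilde G(N')_+\le\delta W$. On the event of part (a), we then have:

- $j=O_{\mathcal M}(W+K\sqrt{T_r})$, by its definition;
- the calibration and completion runs have regret $O_{\mathcal M}(K\sqrt{T_r})$, by the bound on $T_c$ and (23);
- $\|B(N_T-N')\|=O(K\sqrt{T_r})$, by the second claim of Lemma 5.2.

Together with (5) and $C(T)=0$, these give
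$$0\le TR(T)-\psi(BN_T)\le O_{\mathcal M}\big(W+K\sqrt{T_r}\big).$$
Now $K\sqrt{T_r}=O_{\mathcal M}(T^{1/4}\log^3T)$, and the complementary event contributes $O_{\mathcal M}(T^{-2})$ to the expectation. This proves (b).

### E.3 Part (c)

By E.2, it suffices to bound $\mathbb E[\psi(BD_n)_+]$ for the main run. Choose a maximizer $\rho^*$ of $\Phi_\lambda$ on $\Omega$ whose support $Z$ contains the supports of all maximizers.

By Lemma 5.2 and (11), $\bar N_n/n$ approaches the set of maximizers in probability. So $\mathbb E\bar N_n(z)=o(n)$ for $z\notin Z$, and (9) gives $\mathbb E|D_n(z)|=o(\sqrt n)$ for these $z$. Move these entries of $D_n$ to one fixed coordinate in $Z$, and call the result $x$. Then $x$ has zero sum, is supported on $Z$, and satisfies $\mathbb E\|x-D_n\|=o(\sqrt n)$.

For small $\varepsilon>0$ we have $\rho^*+\varepsilon x\in\Delta$. Also $\Phi_{3/\delta}(\rho^*)=v^*$. By Lemma 5.1 and Assumption 3.2,
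$$\psi(Bx)\le\frac{\Phi_{3/\delta}(\rho^*)-\Phi_{3/\delta}(\rho^*+\varepsilon x)}\varepsilon\le|\langle r,x\rangle|+\frac3{\delta d}\sum_{i=1}^d|\langle c_i,x\rangle| .$$

Now fix $u:\mathcal Z\to[0,1]$ and take $\xi_t$ as in B.2. By the Poisson equation and (6),
$$\mathbb E\xi_t^2=\mathbb E\Big[\big(u(z_t)-\bar u_t+h_t(s_{t+1})\big)^2-h_t(s_t)^2\Big]\le1+2T_M+\mathbb E\big[h_t(s_{t+1})^2-h_t(s_t)^2\big].$$
The last term telescopes within each epoch. Hence $\sum_t\mathbb E\xi_t^2\le3T_Mn+O_{\mathcal M}(\log n)$, and
$$\mathbb E|\langle u,D_n\rangle|\le\sqrt{3T_Mn}+o(\sqrt n).$$
The limit superior in (c) is therefore at most $(1+3/\delta)\sqrt{3T_M}\le7\sqrt{T_M}/\delta$.

### E.4 Part (d)

If $\mathcal H$ is a single point, then $\psi$ is linear. By (3), $|\mathbb E\psi(BN_T)|=O_{\mathcal M}(1)$ under every policy. Both claims about the expected regret follow from (b) and (5).

Suppose now that $\rho^*$ is unique. Consider any sequence of policies under which $N_T/T\to\rho^*$ in probability. The increments in (3) are bounded, and their averaged conditional covariances converge in probability to the constant matrix $\Sigma$. Under these conditions, the central limit theorem for martingale arrays (Hall and Heyde, 1980, Corollary 3.1, applied to each linear functional) gives $BN_T/\sqrt T\Rightarrow\Xi$. The second moments are bounded, so
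$$\psi(BN_T)/\sqrt T\Rightarrow\psi(\Xi),\qquad\mathbb E\psi(BN_T)/\sqrt T\to\kappa.\tag{24}$$

Under DR-CURL, $N_T/T\to\rho^*$ by (a), (3) and compactness. So (b) and (24) give the stated limits.

For the converse, take policies with $\mathbb EC(T)=o(1/\sqrt T)$. We may assume that the limit inferior is not $+\infty$, and we pass to a subsequence that attains it. By (5), the variable
$$R(T)+\frac3\delta C(T)-\frac{\psi(BN_T)}T$$
is nonnegative. Its mean tends to zero along the subsequence. Since $C(T)$ and $BN_T/T$ also tend to zero in probability, so does $R(T)$.

Compactness and uniqueness now give $N_T/T\to\rho^*$ in probability. Taking expectations in (5) and using (24) yields $\liminf\sqrt T\,\mathbb ER(T)\ge\kappa$. ∎
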